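\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title[Wilks' theorem for S-Gini indices]{A short proof of Wilks' theorem for the jackknife empirical likelihood of S-Gini indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The S-Gini indices are a one-parameter family of income inequality measures that contains the Gini index. Sreelakshmi, Kattumannil and Sen showed that the jackknife empirical likelihood (JEL) ratio statistic for a relative S-Gini index has a chi-square limit with one degree of freedom. We give a short, self-contained proof under the same assumptions. All that is needed about the jackknife pseudo-values comes from expanding two squares and noting that the variance of a U-statistic is a rational function of the sample size. An elementary inequality then compares the likelihood ratio with a squared $t$-statistic. The proof uses no Lagrange multiplier equation, no convex hull lemma and no higher order Hoeffding decomposition.
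\end{abstract}
\maketitle

\section{Introduction}
The Gini index is a standard summary of income inequality. The S-Gini indices (Donaldson and Weymark, 1980; Yitzhaki, 1983) add a parameter $\nu$ that controls the weight given to low incomes. For integer $\nu$ they can be estimated by U-statistics.

Owen (1988, 1990) introduced empirical likelihood, which yields confidence intervals without an explicit variance estimate. Jing et al.\ (2009) adapted it to U-statistics by applying it to jackknife pseudo-values, and proved a chi-square limit for the resulting JEL ratio. Wang et al.\ (2016) used this method for the Gini index. Sreelakshmi et al.\ (2017) developed it for the relative S-Gini indices. Their main result, Theorem 4 of that paper, is the chi-square limit on which their JEL interval and test rest. Its proof quotes bounds for the largest pseudo-value and for a Lagrange multiplier from Jing et al.\ (2009), and then expands the multiplier equation.

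Other routes to this limit are available. Peng and Schick (2013) turned Owen's multiplier argument into deterministic inequalities, and showed that it applies to variables that are close in mean square to independent ones. Peng and Tan (2018) justified JEL for vector U-statistics along these lines, using the Hoeffding decomposition to approximate the pseudo-values. Theirs is the closest earlier proof that we know. Recently, in work on functionals of a mean, Namkoong (2026) obtained the quadratic approximation to the likelihood ratio from explicit feasible weights and a conjugate inequality. In this note we use a finite sample form of that idea. Our main simplification concerns the pseudo-values, whose behaviour we read off from the variance of the U-statistic at the sample sizes $n$ and $n-1$. The only limit theorems quoted are Slutsky's theorem and, for independent and identically distributed variables, the law of large numbers and the central limit theorem.

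Section 2 defines the indices and proves the likelihood inequality. Section 3 treats the pseudo-values and proves the chi-square limit. Section 4 compares the argument with earlier ones and credits its ingredients. Section 5 concludes.

\section{Relative S-Gini indices and empirical likelihood}
Let $X,X_1,X_2,\ldots$ be independent non-negative random variables with a common absolutely continuous distribution function $F$ and finite mean $\mu$. Write $\bar F=1-F$. As in the JEL construction of Sreelakshmi et al.\ (2017), $\nu\ge2$ is a fixed integer. The relative S-Gini index is
\begin{equation}\label{index}
R_\nu=-\frac{\nu}{\mu}\,Cov\big(X,\bar F^{\nu-1}(X)\big)
=1-\frac{E\min(X_1,\ldots,X_\nu)}{\mu}.
\end{equation}
The two forms agree because the minimum has distribution $\nu\bar F^{\nu-1}\,dF$.

Given real numbers $v_1,\ldots,v_n$, call a probability vector $(p_1,\ldots,p_n)$ \emph{feasible} if all $p_k>0$ and $\sum_kp_kv_k=0$. The empirical log likelihood ratio for mean zero is
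\[
\ell(v_1,\ldots,v_n)=\inf\Big\{-2\sum_{k=1}^n\log(np_k):\ (p_1,\ldots,p_n)\text{ feasible}\Big\},
\]
with $\inf\emptyset=\infty$. We first compare it with a squared $t$-statistic.

\begin{theorem}\label{bound}
Let $\bar v=n^{-1}\sum_kv_k$ and suppose that $s^2=n^{-1}\sum_k(v_k-\bar v)^2>0$. Put
\[
T=\frac{n\bar v^2}{s^2},\qquad u_k=\frac{\bar v\,(v_k-\bar v)}{s^2},\qquad \delta=\max_k|u_k|.
\]
If $\delta\le1/2$, then $|\ell(v_1,\ldots,v_n)-T|\le2\delta T$.
\end{theorem}

\begin{proof}
We have $\sum u_k=0$, $\sum u_k^2=T$ and $\sum u_kv_k=n\bar v$. Since $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, for either choice of sign
\begin{equation}\label{taylor}
\Big|2\sum_k\log(1\pm u_k)+T\Big|\le2\delta T.
\end{equation}
The weights $p_k=(1-u_k)/n$ are feasible, so \eqref{taylor} gives $\ell\le T+2\delta T$.

Conversely, every feasible vector satisfies $\sum np_ku_k=-T$. Hence, by $\log x\le x-1$,
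\[
\sum_k\log\big(np_k(1+u_k)\big)\le\sum_k\big(np_k(1+u_k)-1\big)=-T.
\]
By \eqref{taylor}, therefore, $-2\sum\log(np_k)\ge2T+2\sum\log(1+u_k)\ge T-2\delta T$.
\end{proof}

\section{JEL based inference for relative S-Gini indices}
Consider the symmetric kernel
\[
\tilde h(x_1,\ldots,x_\nu;R_\nu)=\min(x_1,\ldots,x_\nu)-(1-R_\nu)\,\frac{x_1+\cdots+x_\nu}{\nu}.
\]
Let $n>\nu$. For a $\nu$-element subset $I$ of $\{1,\ldots,n\}$, let $\tilde h_I$ be the value of the kernel at $(X_i)_{i\in I}$. By \eqref{index}, $E\tilde h_I=0$. Let $U$ be the average of all the $\tilde h_I$, and let $U_k$ be the average of those with $k\notin I$. The jackknife pseudo-values and the JEL ratio statistic are
\[
\widehat V_k=nU-(n-1)U_k,\qquad J(R_\nu)=\ell(\widehat V_1,\ldots,\widehat V_n).
\]
Every $I$ omits the same number of indices, so
\begin{equation}\label{average}
U=\frac1n\sum_{k=1}^nU_k=\frac1n\sum_{k=1}^n\widehat V_k.
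\end{equation}
Finally, put
\[
g(x)=E\,\tilde h(x,X_2,\ldots,X_\nu;R_\nu),\qquad Y_k=\nu g(X_k),\qquad \sigma_g^2=\nu^2Var(g(X_1)).
\]
The $Y_k$ are independent and identically distributed, with mean zero and variance $\sigma_g^2$. Denote their average by $\bar Y$. The next result lets us replace the pseudo-values by the $Y_k$.

\begin{theorem}\label{pseudo}
Suppose that $E\,\tilde h^2(X_1,\ldots,X_\nu;R_\nu)<\infty$. Then $E(\widehat V_k-Y_k)^2$ does not depend on $k$ and, as $n\to\infty$,
\[
E(\widehat V_k-Y_k)^2\to0,\qquad nE(U-\bar Y)^2\to0.
\]
\end{theorem}

\begin{proof}
Let $a_n=E(nU)^2$, so that $E((n-1)U_k)^2=a_{n-1}$. The expectation $E(\tilde h_I\tilde h_{I'})$ is a finite number $\zeta_c$ depending only on $c=|I\cap I'|$. Independence gives $\zeta_0=0$, and conditioning on the shared observation gives $\zeta_1=Eg^2(X_1)=\sigma_g^2/\nu^2$. Counting the pairs $(I,I')$, we get
\[
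a_n=n^2\binom n\nu^{-1}\sum_{c=1}^{\nu}\binom\nu c\binom{n-\nu}{\nu-c}\zeta_c.
\]
The term $c=1$ contributes $n\sigma_g^2+O(1)$, and the other terms contribute $O(1)$. Thus $a_n-n\sigma_g^2$ is a rational function of $n$ that stays bounded as $n\to\infty$, and so it has a finite limit. Consequently
\begin{equation}\label{increment}
a_n/n\to\sigma_g^2,\qquad a_n-a_{n-1}\to\sigma_g^2.
\end{equation}

Next,
\[
E(UU_k)=a_n/n^2,\qquad E(U_kY_k)=0,\qquad E(UY_k)=\sigma_g^2/n.
\]
The first expectation does not depend on $k$, so it equals $EU^2$ by \eqref{average}. The second vanishes by independence. For the third, $E(\tilde h_IY_k)$ equals $\nu Eg^2(X_1)$ for the fraction $\nu/n$ of sets $I$ that contain $k$, and is zero for the others. Expanding the two squares gives
\begin{align*}
E(\widehat V_k-Y_k)^2&=a_n+a_{n-1}+\sigma_g^2-2\,\frac{n-1}{n}\,a_n-2\sigma_g^2\\
&=\frac{2a_n}{n}-(a_n-a_{n-1})-\sigma_g^2,\\
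nE(U-\bar Y)^2&=\frac{a_n}{n}-\sigma_g^2.
\end{align*}
Both tend to zero by \eqref{increment}.
\end{proof}

We can now prove Theorem 4 of Sreelakshmi et al.\ (2017).

\begin{theorem}\label{main}
Suppose that $E\,\tilde h^2(X_1,\ldots,X_\nu;R_\nu)<\infty$ and $\sigma_g^2>0$. Then, as $n\to\infty$,
\[
J(R_\nu)\xrightarrow{d}\chi^2(1).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{pseudo} and the central limit theorem for $\bar Y$, we have $\sqrt n\,U\xrightarrow{d}N(0,\sigma_g^2)$. Consider the vectors
\[
y=n^{-1/2}(Y_k)_{k\le n},\qquad z=n^{-1/2}(\widehat V_k-U)_{k\le n}.
\]
The law of large numbers gives $\|y\|_2\xrightarrow{p}\sigma_g$. Also $\|y\|_\infty\xrightarrow{p}0$, because for every $\varepsilon>0$
\[
P(\|y\|_\infty>\varepsilon)\le nP(Y_1^2>n\varepsilon^2)\le\varepsilon^{-2}E\big(Y_1^2\,\mathbf 1\{Y_1^2>n\varepsilon^2\}\big)\to0.
\]
By Theorem \ref{pseudo} and Markov's inequality,
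\[
\|z-y\|_\infty\le\|z-y\|_2\le|U|+\Big(\frac1n\sum_k(\widehat V_k-Y_k)^2\Big)^{1/2}\xrightarrow{p}0.
\]
Hence $\|z\|_2\xrightarrow{p}\sigma_g$ and $\|z\|_\infty\xrightarrow{p}0$.

Take $v_k=\widehat V_k$ in Theorem \ref{bound}. By \eqref{average}, $\bar v=U$ and $s=\|z\|_2$, so Slutsky's theorem gives
\[
T=\frac{nU^2}{\|z\|_2^2}\xrightarrow{d}\chi^2(1),\qquad
\delta=\frac{|\sqrt n\,U|\,\|z\|_\infty}{\|z\|_2^2}\xrightarrow{p}0.
\]
With probability tending to one, $s>0$ and $\delta\le1/2$, and then $|J(R_\nu)-T|\le2\delta T$. Since $\delta T\xrightarrow{p}0$, the result follows.
\end{proof}

On the last event the pseudo-values are not all equal and admit feasible weights, so $\min_k\widehat V_k<0<\max_k\widehat V_k$. There $J(R_\nu)$ equals its usual Lagrange form $2\sum_k\log(1+\lambda\widehat V_k)$, which is how Sreelakshmi et al.\ (2017) write the statistic.

For applications, let $J(r)$ be the statistic computed with a trial value $r$ in place of $R_\nu$. For $0<\alpha<1$, let $\chi^2_{1-\alpha}(1)$ be the $(1-\alpha)$-quantile of $\chi^2(1)$. The assumptions of Theorem \ref{main} are easy to check.

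\begin{corollary}
If $EX^2<\infty$, the confidence set $\{r:J(r)\le\chi^2_{1-\alpha}(1)\}$ covers $R_\nu$ with probability tending to $1-\alpha$. Equivalently, the test that rejects $R_\nu=R_0$ when $J(R_0)>\chi^2_{1-\alpha}(1)$ has asymptotic level $\alpha$.
\end{corollary}

\begin{proof}
Since $0\le R_\nu\le1$, we have $|\tilde h|\le(x_1+\cdots+x_\nu)/\nu$, so the kernel is square integrable. For $x\ge0$,
\[
g(x)=\int_0^x\bar F^{\nu-1}(t)\,dt-\frac{1-R_\nu}{\nu}\big(x+(\nu-1)\mu\big),
\]
which is continuous and concave. If $\sigma_g^2=0$, then $g$ vanishes on the support of $F$. Choose three support points $a<b<c$. Concavity forces $g=0$ on $[a,c]$, so $\bar F$ is constant on $(a,c)$. This is impossible because $b$ lies in the support. Hence $\sigma_g^2>0$ and Theorem \ref{main} applies.
\end{proof}

\section{Comparison with earlier proofs}
The proof of Sreelakshmi et al.\ (2017) needs three facts about the pseudo-values: their mean is asymptotically normal, their mean square converges, and their maximum is of smaller order than $\sqrt n$. These are three separate results in Jing et al.\ (2009, Lemmas A.2--A.4). The second amounts to consistency of the jackknife variance estimator (Arvesen, 1969). It is not a case of the ordinary law of large numbers, since the pseudo-values are dependent and change with $n$. Approximating the pseudo-values by the $Y_k$, as Peng and Tan (2018) do, unifies these facts, and the conclusion of Theorem \ref{pseudo} is therefore known. What our proof removes is the decomposition of the kernel into degenerate components, and the need to follow those components through the jackknife. The limit for $a_n-a_{n-1}$ in \eqref{increment} does that work for every $\nu$.

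The formula for $a_n$ and the computation of $nE(U-\bar Y)^2$ are Hoeffding's (1948) proof of the central limit theorem for U-statistics, which the earlier proofs also need. The jackknife thus costs only one more expanded square. The identity $E(UU_k)=EU^2$ reflects the reverse martingale property of U-statistics (Berk, 1966). Related second moment calculations for the jackknife appear in Efron and Stein (1981). The passage from $y$ to $z$ in the proof of Theorem \ref{main} follows Peng and Schick (2013, Section 6).

For the likelihood ratio, the classical argument shows that zero is interior to the convex hull of the data, solves for a multiplier, bounds it, expands it, and substitutes it into an expansion of the logarithm. See Owen (2001, Chapter 11) and Peng and Schick (2013, Section 5). Theorem \ref{bound} retains only the expansion of the logarithm. Its weights $(1-u_k)/n$ are those of Euclidean likelihood (Owen, 2001), and its lower bound is an instance of weak duality. This pairing is used by Namkoong (2026, Lemma 1), and we claim no novelty for it.

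\section{Conclusion}
We proved the chi-square limit of the JEL ratio for relative S-Gini indices, under the original assumptions, from one second moment calculation and one deterministic inequality. The proofs of Theorems \ref{pseudo} and \ref{main} do not use the particular form of the kernel. They apply unchanged to any symmetric, centred, square integrable kernel of fixed degree with $\sigma_g^2>0$, and so they also prove the one-sample theorem of Jing et al.\ (2009).

\end{document}
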